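# Borrowing from External Data over Entire Wasserstein Balls: A Sharp Level Threshold and the Maximin Power

Claude

*Autonomous unpublished manuscript*

## Abstract

The BOND test of Kimura and Tamano borrows external data in a randomized trial and corrects a Wald statistic for the largest bias that a Wasserstein ball allows. Its type I error is known to be controlled at each fixed external distribution with finite variance, and uniformly under a moment bound that the ball does not imply. We remove these conditions on the external distributions. The unmodified test has uniform asymptotic level $\alpha$ over the entire ball whenever $\alpha\le 1-\Phi(1)\approx0.159$, and we bound its excess size at every sample size. The threshold is exact: for continuous outcomes, uniform validity fails at every larger level up to $1/2$. The power formula of BOND, in contrast, does not extend to the entire ball. We therefore determine the largest worst-case local power attainable by any valid test, and construct a data-driven test that attains it and is uniformly valid at every level. Whenever BOND borrows and the covariates predict the mean outcome, this power strictly exceeds even the nominal power of BOND.

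**Keywords:** External controls; Heavy tails; Maximin test; Self-normalization; Uniform inference; Wasserstein ball.

## 1 Introduction

External data can increase the power of a randomized trial, but strict type I error control then requires a restriction on how the populations differ (Kopp-Schneider et al., 2020). Kimura and Tamano (2026) require each external distribution to lie in a 1-Wasserstein ball around the corresponding current-trial distribution. Their test, BOND, subtracts the worst-case bias from a weighted difference of means and divides by the usual standard error.

Their main theorem gives asymptotic size control when the distributions are fixed and have finite variances. A revised version (Tamano and Kimura, 2026, Theorem 4.3) makes the guarantee uniform, under a common bound on moments of some order above two in every group. As the authors note, this is an additional assumption. Moving probability $1/n$ by a distance $n\rho$ costs only $\rho$, so a ball of any positive radius contains distributions for which the normal approximation fails at sample size $n$. Uniform theory for the $t$-test rests on uniform integrability (Romano, 2004) and does not cover them.

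Optimality is also only partly understood. BOND optimizes over weighted means, and its data-driven calibration has been justified only pointwise. Cui et al. (2026) obtain a maximin test in a bivariate normal model with a bounded scalar discrepancy. Han et al. (2025) study mean estimation with an auxiliary sample in a 2-Wasserstein ball. These results do not give the best power under a Wasserstein restriction on the joint law of covariates and outcome.

This paper treats both questions over the entire ball.

1. **Size.** With prespecified weights, BOND is uniformly valid without any condition on the external laws beyond membership in the ball, provided $\alpha\le1-\Phi(1)$ (Theorem 3.3). This range of levels cannot be enlarged (Proposition 3.4).
2. **Power.** Rare external outliers invalidate the power formula of BOND (Proposition 3.6). We find the local maximin power among all tests and attain it with a uniformly valid, data-driven test (Theorem 3.8). Proposition 3.9 identifies when it exceeds the nominal power of BOND.

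The size proof uses the solution by Vlassis and Thomas (2026) of a conjecture of Gaffke (2005). Fu et al. (2026) combined that theorem with a deterministic bound on Gaffke's statistic to obtain small-deviation inequalities, and we follow the same strategy with a different bound. Ming et al. (2026) and Ramdas and Martinez-Taboada (2026) use the theorem to construct efficient confidence sets for means. Our bound concerns weighted sums of exponential variables. The device of adding further exponential summands to study such sums appears in Székely and Bakirov (2003) and Hallman (2024).

The power result adapts the duality between bias-aware linear procedures and least favorable pairs (Donoho, 1994; Armstrong and Kolesár, 2018, 2021). It also incorporates the usual covariate augmentation for randomized trials (Tsiatis et al., 2008).

Section 2 fixes notation, Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

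## 2 Preliminaries

### 2.1 Problem Setup

Covariates take values in a Polish space $(\mathcal X,d_{\mathcal X})$, and outcomes in $\mathcal Y=\mathbb R$ or $\mathcal Y=\{0,1\}$. A group $g=(j,a)$ is specified by a source $j\in\{C,H\}$, current or historical, and an arm $a\in\{0,1\}$. It contains $n_g\ge2$ observations with law $P_g=P_j^a$ on $\mathcal Z=\mathcal X\times\mathcal Y$. A historical group may be absent, and sums over $g$ run over the groups that are present. Put $n_*=\min_g n_g$ and $n=n_{C,0}+n_{C,1}$.

Let $\mu_C^a$ be the mean outcome under $P_C^a$, and let $c_1=1$, $c_0=-1$. We test
$$H_0:\theta_C\le0\quad\text{against}\quad H_1:\theta_C>0,\qquad \theta_C=\mu_C^1-\mu_C^0 .$$
Throughout, $\bar\Phi=1-\Phi$ and $z=\Phi^{-1}(1-\alpha)$.

### 2.2 Wasserstein Ambiguity Sets

Equip $\mathcal Z$ with the metric $d((x,y),(x',y'))=d_{\mathcal X}(x,x')+|y-y'|$. All laws have a finite first moment for $d$. The restriction on the historical laws is
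$$P_H^a\in\mathcal U_a(\rho_a)=\{Q:W_1(Q,P_C^a)\le\rho_a\},$$
which we abbreviate as $P_H\in\mathcal U(\rho)$. We use the Kantorovich–Rubinstein formula (Villani, 2009, Remark 6.5),
$$W_1(P,Q)=\sup\{\mathbb E_Pf-\mathbb E_Qf:\operatorname{Lip}(f)\le1\}.\tag{1}$$
By truncation, the supremum may be restricted to bounded $f$.

The robust power of a test $\varphi$ at given current laws is
$$\operatorname{Pow}_{\rm rob}(\varphi)=\inf_{P_H\in\mathcal U(\rho)}\mathbb E\,\varphi .$$

### 2.3 The Bias-Corrected Wald Test

Let $w=(w_0,w_1)\in[0,1)^2$ be nonrandom, with $w_a=0$ if arm $a$ has no historical group. Put $w_{H,a}=w_a$ and $w_{C,a}=1-w_a$. From the sample means $\bar Y_g$ and unbiased sample variances $\hat\sigma_g^2$, define
$$\hat\theta(w)=\sum_g c_aw_g\bar Y_g,\qquad \hat s^2(w)=\sum_g\frac{w_g^2\hat\sigma_g^2}{n_g},\qquad b(w)=w_0\rho_0+w_1\rho_1 .$$
The BOND test is
$$\varphi_w=\mathbf 1\{\hat\theta(w)-b(w)\ge z\,\hat s(w)\}.$$

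## 3 Main Results

### 3.1 Size Control over the Entire Ambiguity Set

**Assumption 3.1 (Sampling).** The groups are independent, and observations within a group are i.i.d.

**Assumption 3.2 (Current trial).** The pair $(P_C^0,P_C^1)$ ranges over a class $\mathcal P$ on which the outcome variances are bounded away from zero and
$$\Psi(t)=\sup_{\mathcal P}\max_a\mathbb E_{P_C^a}\big[(Y-\mu_C^a)^2\,\mathbf 1\{|Y-\mu_C^a|>t\}\big]\longrightarrow0\qquad(t\to\infty).$$

Assumption 3.2 concerns only the current laws. Define
$$\tau(k)=\inf_{\varepsilon\ge k^{-1/2}}\{\varepsilon+\Psi(\varepsilon\sqrt k)/\varepsilon\}.$$
Then $\tau(k)\to0$. The rate is $O(k^{-1/2})$ for bounded current outcomes, and $O(k^{1/p-1/2})$ when their central moments of order $p>2$ are bounded.

We consider weights for which the current trial keeps a fixed share of the nominal variance:
$$\sum_g\frac{w_g^2}{n_g}\le K\sum_a\frac{(1-w_a)^2}{n_{C,a}}.\tag{2}$$
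The BOND weights are $w_a=\lambda_an_{H,a}/(n_{C,a}+\lambda_an_{H,a})$ with $\lambda_a\le\Lambda$. If $n_{H,a}\le Rn_{C,a}$, they satisfy (2) with $K=1+\Lambda^2R$. If only controls are borrowed and $n_{C,1}\le Rn_{C,0}$, they satisfy it with $K=1+\Lambda R/4$ for any historical sample size.

**Theorem 3.3 (Size control over the entire ball).** *Suppose that Assumptions 3.1 and 3.2 hold and that $0<\alpha\le\bar\Phi(1)$. There is a constant $C=C(\alpha,K,\bar\rho,\mathcal P)$ such that, for all sample sizes, all radii $\rho_a\le\bar\rho$ and all weights satisfying (2),*
$$\sup_{\mathcal P}\ \sup_{P_H\in\mathcal U(\rho)}\mathbb P\big\{\hat\theta(w)-\theta_C-b(w)\ge z\,\hat s(w)\big\}\le\alpha+C\tau(n_*).$$
*In particular, the size of $\varphi_w$ over the entire ambiguity set is at most $\alpha+C\tau(n_*)$.*

The proof is in Appendix A.2. The historical laws may change with the sample size and may have infinite variance, so the Wald statistic need not be close to normal. Applying the theorem to $-Y$ as well shows that the interval $\hat\theta(w)\pm\{b(w)+z\hat s(w)\}$ has coverage at least $1-2\alpha-2C\tau(n_*)$.

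**Proposition 3.4 (The threshold is exact).** *Let $\mathcal Y=\mathbb R$, let Assumption 3.1 hold, and let $n_g/n\to q_g\in(0,\infty)$. Fix current laws with finite positive variances and $\theta_C=0$, and fix $w$ and $\rho$ with $w_0\rho_0>0$. Put $\alpha_n=\sup_{P_H\in\mathcal U(\rho)}\mathbb P(\varphi_w=1)$.*

1. *If $0<\alpha\le\bar\Phi(1)$, then $\alpha_n\to\alpha$.*
2. *If $\bar\Phi(1)<\alpha\le1/2$, then $\liminf\alpha_n>\alpha$, even when the supremum is restricted to historical laws with finite variance.*

The proof is in Appendix A.3. Thus the pointwise theorem of Kimura and Tamano becomes uniform at one-sided levels such as $0.025$, $0.10$ and $0.15$, but not at $0.20$.

**Remark 3.5 (A bound on mean drift is not enough).** The correction $b(w)$ uses the ball only through the mean differences it allows, but Theorem 3.3 uses more. In the setting of Proposition 3.4, let $P_H^1=P_C^1$. Let $P_H^0$ be the law of $(X,Y-L+Ln^2B)$, where $(X,Y)\sim P_C^0$, the variable $B$ is independent Bernoulli$(n^{-2})$, and $L>b(w)/w_0$. All mean differences vanish. With probability tending to one no sampled $B$ equals one, so the rejection probability tends to one. This is the phenomenon of Bahadur and Savage (1956).

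### 3.2 Robust Power of the Wald Test

**Proposition 3.6 (Outliers limit the robust power).** *Let $\mathcal Y=\mathbb R$ and $\alpha\le1/2$, and suppose that Assumptions 3.1 and 3.2 hold. Along any sequence with $n_*\to\infty$, $\theta_C=\theta_1$ and $0<w_0\rho_0\le\theta_1$,*
$$\operatorname{Pow}_{\rm rob}(\varphi_w)\le\tfrac12\big(1+e^{-w_0\rho_0/\theta_1}\big)+o(1).$$

The proof is in Appendix A.4. For fixed $\theta_1>2b(w)$, the power formula of Kimura and Tamano (2026) tends to one, whereas this bound stays below one. Some extra condition, such as the variance bounds of their revised version, is therefore needed for the power of BOND. The next test needs none.

### 3.3 Test Definition and Algorithm

Let $\mathcal F$ be the linear space of triples $f=(f_X,f_0,f_1)$ of bounded Lipschitz functions, with $f_X$ defined on $\mathcal X$ and $f_0,f_1$ on $\mathcal Z$. We set $f_a=0$ if arm $a$ has no historical group. Define the transformed outcomes
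$$F_{C,a}(x,y)=y-f_X(x)-f_a(x,y),\qquad F_{H,a}(x,y)=f_a(x,y).$$
Let $\bar F_g$ be the sample mean of $F_g$ in group $g$, and put
$$\hat\theta(f)=\sum_gc_a\bar F_g,\qquad b(f)=\sum_a\rho_a\operatorname{Lip}(f_a).$$
Let $\hat s^2(f)$ be the sum over groups of the sample variance of $F_g$ divided by the number of observations used.

If the current arms have the same covariate distribution, (1) gives
$$|\mathbb E\hat\theta(f)-\theta_C|=\Big|\sum_ac_a\big(\mathbb E_{P_H^a}f_a-\mathbb E_{P_C^a}f_a\big)\Big|\le b(f).\tag{3}$$
BOND is the limiting case $f_X=0$, $f_a(x,y)=w_ay$.

To choose $f$ from the data, enumerate as $f^{(1)}=0,f^{(2)},\dots$ the triples in $\mathcal F$ whose components have the form
$$\zeta\mapsto\max\Big\{-M,\ \min\big\{M,\ \min_{i\le k}\,[y_i+L\,d(\zeta,\zeta_i)]\big\}\Big\}.\tag{4}$$
Here $M,L\ge0$ and the $y_i$ are rational, and the $\zeta_i$ come from a fixed countable dense set. For $f_X$ we use $d_{\mathcal X}$ in place of $d$. Let $\mathcal F_n$ consist of those $f^{(k)}$ with $k\le\log n$ whose components are bounded by $\log n$.

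**Algorithm 1.** The inputs are $\alpha$, the radii, and a target effect $\theta_1>0$.

1. Set aside the first $\lfloor\sqrt n\rfloor$ observations of each current arm as a pilot sample.
2. For $f\in\mathcal F_n$, put $\tilde s^2(f)=\sum_g\tilde\sigma_g^2(f)/n_g$. Here $\tilde\sigma_{j,a}^2(f)$ is the sample variance of $F_{j,a}$ on the pilot sample of arm $a$, for both values of $j$.
3. Let $\hat f$ be the first maximizer in $\mathcal F_n$ of $\{\theta_1-2b(f)\}/\{\tilde s(f)+1/n\}$.
4. On the remaining data, compute $\varphi^*=\mathbf 1\{\hat\theta(\hat f)-b(\hat f)\ge z\,\hat s(\hat f)\}$.

### 3.4 Asymptotic Guarantees and Optimality

**Assumption 3.7 (Randomization and asymptotic regime).** In every pair in $\mathcal P$ the two covariate marginals coincide, and $\mathbb E_{P_C^a}\operatorname{Var}(Y\mid X)$ is bounded away from zero on $\mathcal P$. Moreover, $n_g/n\to q_g\in(0,\infty)$, and $\theta_1=h/\sqrt n$ for some $h>0$.

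To describe power, fix laws $P^0,P^1$ with the same covariate marginal and the same outcome mean. Suppose that they have finite second moments for $d$ and that $\varsigma_a^2=\mathbb E_{P^a}\operatorname{Var}(Y\mid X)>0$.

A *local sequence* of current laws has the form $dP_C^a=(1+u_a/\sqrt n)\,dP^a$, where the $u_a$ are bounded, have mean zero, and satisfy $\mathbb E_{P^0}[u_0\mid X]=\mathbb E_{P^1}[u_1\mid X]$. For large $n$, these laws meet the conditions on $\mathcal P$ in Assumptions 3.2 and 3.7.

For $r_0,r_1>0$, define
$$s^2(f)=\sum_g\frac{\operatorname{Var}_{P^a}(F_g)}{q_g},\qquad \kappa(f)=\frac{h-2\sum_ar_a\operatorname{Lip}(f_a)}{s(f)},\qquad\kappa^*=\sup_{f\in\mathcal F}\kappa(f).$$

**Theorem 3.8 (Uniform validity and maximin power).** *Suppose that Assumptions 3.1, 3.2 and 3.7 hold, and let $\alpha\in(0,1)$.*

1. *For any sequence of radii,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal P:\,\theta_C\le0}\ \sup_{P_H\in\mathcal U(\rho)}\mathbb P(\varphi^*=1)\le\alpha .$$
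2. *Let $\rho_a=r_a/\sqrt n$. Along every local sequence with $\theta_C=\theta_1$,*
$$\operatorname{Pow}_{\rm rob}(\varphi^*)\longrightarrow\Phi(\kappa^*-z).$$
3. *With the same radii, let $\varphi_n$ be any tests such that $\limsup_n\sup_{P_H\in\mathcal U(\rho)}\mathbb E\varphi_n\le\alpha$ along every local sequence with $\theta_C=0$. Then, along every local sequence with $\theta_C=\theta_1$,*
$$\limsup_{n\to\infty}\operatorname{Pow}_{\rm rob}(\varphi_n)\le\Phi(\kappa^*-z).$$

The proof is in Appendix A.5. The competing tests in part 3 may depend on $P^0$ and $P^1$, whereas Algorithm 1 does not. No smoothness of the regression functions is assumed.

For comparison with BOND, let $\sigma_a^2=\operatorname{Var}_{P^a}(Y)$ and $m_a(X)=\mathbb E_{P^a}[Y\mid X]$, and define
$$\kappa_B(\sigma)=\max_{w\in[0,1]^2}\frac{h-2\sum_ar_aw_a}{\big(\sum_gw_g^2\sigma_a^2/q_g\big)^{1/2}},$$
again with $w_a=0$ for an absent group. This is the optimized noncentrality parameter of BOND when historical and current variances agree and borrowing is not capped.

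**Proposition 3.9 (Comparison with BOND).**

1. *We have $\kappa_B(\sigma)\le\kappa^*\le\kappa_B(\varsigma)$. The second inequality is an equality if $m_0$ and $m_1$ have a common 1-Lipschitz version.*
2. *Suppose that $\kappa_B(\sigma)$ is attained at some $w\ne0$. Then $\kappa^*=\kappa_B(\sigma)$ if and only if both $m_0$ and $m_1$ are almost surely constant.*

The proof is in Appendix A.6. Without prognostic covariates, the nominal power of BOND is the maximin power, and Algorithm 1 delivers it over the entire ball. With them, the gain has no upper limit: if the $m_a$ have a common 1-Lipschitz version and the arms have equal variances, then $\kappa^*/\kappa_B(\sigma)=\sigma_0/\varsigma_0$.

## 4 Discussion

At conventional levels, the Wasserstein restriction is the only assumption on the external laws that BOND needs for uniform size control. This is useful when an external study reports only means and variances, so that its tails can be neither inspected nor truncated. When individual data are available, Algorithm 1 also protects power and is locally maximin.

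The results have several limits. Theorem 3.3 concerns prespecified weights and the correction $b(w)$. It does not cover weights computed from historical sample variances, or the smaller plug-in correction for binary outcomes. We do not claim that the rate $\tau$ is optimal. The search set in Algorithm 1 was chosen to give a proof on any Polish space, and we have not studied its small-sample behavior. Finally, the radii are prespecified throughout.

## Appendix A Proofs

### A.1 Technical Lemmas

Notation in this subsection is local. Let $E,E_0,E_1,\dots$ be unit exponential variables and $G$ a standard normal variable, all independent. We use two known results.

**Fact 1** (Vlassis and Thomas, 2026; also stated in Fu et al., 2026). For $x\in[0,\infty)^N$, put
$$\mathsf K(x)=\mathbb P\Big(\sum_{i=1}^Nx_iE_i\le\sum_{i=0}^NE_i\Big).$$
If $X_1,\dots,X_N$ are independent and nonnegative with $\mathbb EX_i\le1$, then $\mathbb P\{\mathsf K(X)\le\gamma\}\le\gamma$ for every $\gamma\in(0,1)$.

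**Fact 2** (Lovász and Vempala, 2007, Lemma 5.5). A log-concave density on $\mathbb R$ with variance one is bounded by one.

**Lemma A.1 (Score bound).** *Let $p$ be the density of $T=\sigma G+\sum_{i=0}^Na_i(1-E_i)$, where $\sigma>0$, $\sigma^2+\sum_ia_i^2=1$ and $a_0=\min_ia_i=-\delta<0$. Then $\beta=-p'/p$ satisfies*
$$\beta(x)\ge\frac{x+\delta}{1+\delta x}\qquad(x\ge1).$$

*Proof.* The density $p$ is a positive Schwartz function. It is a convolution of log-concave densities and hence log-concave, so $\beta$ is nondecreasing.

Write $D=-d/dx$ and $J_cf(x)=\mathbb Ef(x+cE)$. Under the transform $\hat f(t)=\int e^{tx}f(x)\,dx$, $t\in i\mathbb R$, the operators $D$ and $J_c$ become multiplication by $t$ and $(1+ct)^{-1}$, and multiplication by $x$ becomes $d/dt$. In particular, $(1+cD)J_cf=f$.

*Step 1: an identity.* Let $\nu$ be the probability measure that puts mass $\sigma^2$ at $0$ and mass $a_i^2$ at $a_i$ for each $i$, and let $m$ be its mean. From $\hat p(t)=e^{\sigma^2t^2/2}\prod_ie^{a_it}/(1+a_it)$ we get
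$$\hat p'(t)=H(1/t)\,\hat p(t),\qquad H(s)=\int\frac{\nu(da)}{s+a}.$$
The rational function $H$ has negative derivative between its poles. It has exactly one zero between consecutive poles and, by counting degrees, no others. Hence
$$\frac1{H(s)}=s+m-\sum_j\frac{\omega_j}{s+c_j},\qquad\omega_j>0,$$
where the $c_j$ lie strictly between consecutive atoms of $\nu$. In particular, $c_j>-\delta$. Since $s=\delta$ is a pole of $H$,
$$m-\sum_j\frac{\omega_j}{\delta+c_j}=-\delta.\tag{5}$$

Put $R(t)=t/H(1/t)=1+mt-\sum_j\omega_jt^2/(1+c_jt)$. Then $t\hat p=(R\hat p)'-R'\hat p$, and
$$R'(t)=m-\sum_j\omega_j\Big\{\frac t{1+c_jt}+\frac t{(1+c_jt)^2}\Big\}.$$
Write $v_j=J_{c_j}p$ and $r_j=J_{c_j}^2p$. Inverting the transform gives
$$(\beta-x)p=m(x\beta-1)p+\sum_j\omega_j\big(Dv_j+Dr_j-xD^2v_j\big).\tag{6}$$

*Step 2: bounding the summands.* Fix $x>0$ with $x\beta(x)\ge1$, and fix $c>-\delta$. Let $v=J_cp$, $r=J_c^2p$ and $I=\beta Dv-D^2v$. Functions without an argument are evaluated at $x$. We claim that
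$$I\ge0,\qquad I+\beta Dr\ge0,\qquad(\delta+c)Dv\le p.\tag{7}$$

If $c=0$, then $I=\beta'p\ge0$ and $Dr=\beta p$, which gives the first two claims. If $c\ne0$, the relations $cDv=p-v$, $cD^2v=\beta p-Dv$ and $cDr=v-r$ give
$$I=\frac{Dv-\beta v}{c}=\mathbb E\Big[\frac{\beta(x+cE)-\beta(x)}c\,p(x+cE)\Big]\ge0,\qquad I+\beta Dr=\frac{p-v-\beta cr}{c^2}.$$
Let $L=p(x+cE)/p(x)$. Then $v=p\,\mathbb EL$. Also $r=p\,\mathbb E[EL]$, because a sum of two unit exponentials has density $se^{-s}$. Log-concavity gives $\log L\le-\beta cE$. Therefore
$$p-v-\beta cr=p\,\mathbb E[1-L-\beta cEL]\ge p\,\mathbb E[1-L+L\log L]\ge0 .$$

For the third claim, note that $p=J_{-\delta}\tilde p$, where $\tilde p$ is the density of $T-\delta E_0$. Thus $p-(\delta+c)Dv=(1-\delta D)v=J_c\tilde p\ge0$. This proves (7).

Since $x\ge1/\beta>0$, (7) yields $xI+Dr\ge(I+\beta Dr)/\beta\ge0$. Consequently,
$$Dv+Dr-xD^2v=-(x\beta-1)Dv+xI+Dr\ge-\frac{(x\beta-1)p}{\delta+c}.$$
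Inserting this in (6) and using (5), we obtain
$$\beta(x)-x\ge-\delta\{x\beta(x)-1\}\quad\text{whenever }x>0\text{ and }x\beta(x)\ge1.\tag{8}$$

*Step 3: conclusion.* The function $\beta$ is continuous, nondecreasing and eventually positive. Hence $x_*\beta(x_*)=1$ for some $x_*>0$. At $x_*$, (8) reads $1/x_*\ge x_*$, so $x_*\le1$. By monotonicity, $x\beta(x)\ge1$ for all $x\ge1$, and (8) rearranges to the assertion. ∎

**Lemma A.2 (Tail bound).** *Let $T=\sum_{i=0}^Na_i(1-E_i)$, where $\sum_ia_i^2=1$ and $a_0=\min_ia_i=-\delta<0$. For $x\ge1$ and $k=x^2-1$,*
$$\mathbb P\big(T\ge k\delta+x\sqrt{1+k\delta^2}\big)\le\bar\Phi(x).$$

*Proof.* For $s\ge0$, the function $y(s)=ks+x\sqrt{1+ks^2}$ satisfies $y\ge1$ and $y^2-1=k(1+2sy+s^2)$. Differentiation gives $y'(y-ks)=k(y+s)$. The same equation gives $y-ks=(y+s)(1+sy)/(1+2sy+s^2)$. Hence
$$y'=\frac{y^2-1}{1+sy}.\tag{9}$$

For $0\le u\le1$, let $T_u=uT+\sqrt{1-u^2}\,G$, with density $p_u$ and tail function $F(u,\cdot)$. For $0<u<1$, the formula $\hat p_u(t)=\hat p_1(ut)e^{(1-u^2)t^2/2}$ implies $u\,\partial_u\hat p_u=t\,\partial_t\hat p_u-t^2\hat p_u$. Inverting and integrating over $[y,\infty)$ gives
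$$u\,\partial_uF(u,y)=y\,p_u(y)+p_u'(y).$$
Lemma A.1 applies to $T_u$ with $u\delta$ in place of $\delta$. It shows that, for $y\ge1$,
$$\partial_uF(u,y)\le\delta\,\frac{y^2-1}{1+u\delta y}\,p_u(y).$$
Together with (9) and $\partial_yF=-p_u$, this shows that $u\mapsto F(u,y(u\delta))$ is nonincreasing on $(0,1)$. It is continuous on $[0,1]$ because every $T_u$ has a density. Its value at $u=0$ is $\bar\Phi(x)$. ∎

**Lemma A.3 (Sums bounded on one side).** *Let $\xi_1,\dots,\xi_N$ be independent with $\mathbb E\xi_i=0$ and $\xi_i\ge-\delta$, where $\delta>0$. Put $S=\sum_i\xi_i$ and $V=\sum_i\xi_i^2$. For $x>0$ and $\bar x=\max(x,1)$,*
$$\mathbb P\big(S\ge\bar x^2\delta+x\sqrt{V+\bar x^2\delta^2}\big)\le\bar\Phi(\bar x)+\bar x-x .$$

*Proof.* Let $X_i=1+\xi_i/\delta$. For a fixed realization of $\xi$, put $Q=\sqrt{V+\delta^2}$, $a_0=-\delta/Q$ and $a_i=\xi_i/Q$. With $T$ as in Lemma A.2,
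$$\mathsf K(X)=\mathbb P\Big(\sum_{i=0}^Na_iE_i\le0\Big)=\mathbb P\{T\ge(S-\delta)/Q\}.$$
Suppose the event in the statement occurs. If $x\ge1$, Lemma A.2 with $\delta/Q$ in place of $\delta$ gives $\mathsf K(X)\le\bar\Phi(x)$. If $x<1$, then $(S-\delta)/Q\ge x$, so Lemma A.2 at the value $1$ and Fact 2 give $\mathsf K(X)\le\bar\Phi(1)+1-x$. Fact 1 completes the proof. ∎

### A.2 Proof of Theorem 3.3

We omit the argument $w$ and put $s_w^2=\sum_gw_g^2/n_g$. Constants $C$ depend only on $(\alpha,K,\bar\rho,\mathcal P)$. Fix $\varepsilon\ge n_*^{-1/2}$ and let $\eta=\varepsilon+\Psi(\varepsilon\sqrt{n_*})/\varepsilon$. It suffices to show that
$$\mathcal R=\{\hat\theta-\theta_C-b\ge z\hat s\}$$
has probability at most $\alpha+C\eta$. We may assume that $\eta$ is below a small constant, since otherwise the bound is trivial for large $C$. Then $n_*\ge\eta^{-2}$ is large.

*Step 1: clipping on one side.* In group $g=(j,a)$, put
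$$U=c_a(Y-\mu_C^a),\qquad M_g=\varepsilon\sqrt{n_g},\qquad U'=\max(U,-M_g),\qquad m_g=\mathbb E_{P_g}U' .$$
Write $\rho_{H,a}=\rho_a$ and $\rho_{C,a}=0$. Since $U'$ is a 1-Lipschitz function of $(X,Y)$, (1) gives
$$m_g\le\rho_g+\mathbb E_{P_C^a}(-U-M_g)_+\le\rho_g+\Psi(M_g)/M_g\le\rho_g+\eta/\sqrt{n_g}.\tag{10}$$
This is the only use of the Wasserstein restriction.

The variables $\xi_{g,i}=(w_g/n_g)(U'_{g,i}-m_g)$ are independent and centered. By (10) and $w_g/\sqrt{n_g}\le s_w$, they are at least $-\delta$, where $\delta=(2+\bar\rho)\eta s_w$. Let $S_g=\sum_i\xi_{g,i}$, $S=\sum_gS_g$ and $V=\sum_{g,i}\xi_{g,i}^2$.

There are at most four groups and $U'\ge U$, so (10) implies
$$S\ge\hat\theta-\theta_C-b-2\eta s_w.\tag{11}$$
A 1-Lipschitz map cannot increase a sample variance, as one sees by writing the variance as a sum of squared pairwise differences. Hence
$$V\le\hat s^2+\sum_gS_g^2/n_g.\tag{12}$$

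*Step 2: a lower bound on $\hat s$.* Under Assumption 3.2, the current variances are bounded above. Moreover, $\operatorname{Var}(Y)\le t\,\mathbb E|Y-\mu_C^a|+\Psi(t)$ for every $t$, so $\mathbb E_{P_C^a}|Y-\mu_C^a|\ge d_0$ on $\mathcal P$ for some $d_0>0$. In a current arm,
$$\hat\sigma_g\ge\frac1{n_g}\sum_i|Y_{g,i}-\mu_C^a|-|\bar Y_g-\mu_C^a| .$$
By Chebyshev's inequality, both current sample standard deviations are at least $d_0/2$ on an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le C/n_*$. On $\mathcal A$, condition (2) gives $s_w\le C\hat s$. By (11), on $\mathcal R\cap\mathcal A$ we have
$$\delta\le C\eta\hat s,\qquad S\ge(z-C\eta)\hat s>0.\tag{13}$$

*Step 3: the between-group term.* Apply Lemma A.3 in each group with $x=\sqrt{\log n_*}$. On an event $\mathcal B$ with $\mathbb P(\mathcal B^c)\le4n_*^{-1/2}$, every group satisfies $S_g\le2x^2\delta+x\sqrt V$. Since $S>0$ on $\mathcal R\cap\mathcal A$, on $\mathcal R\cap\mathcal A\cap\mathcal B$ we have
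$$\sum_g|S_g|\le2\sum_g(S_g)_+\le8\big(2x^2\delta+x\sqrt V\big).$$
Because $x^4/n_*\le C\eta$, (12) now gives $V\le\hat s^2+C\eta(\delta^2+V)$. For small $\eta$, this and (13) imply
$$V\le(1+C\eta)\hat s^2.\tag{14}$$

*Step 4: conclusion.* The assumption on $\alpha$ means that $z\ge1$. Let $0<z'\le z$ and $\bar z=\max(z',1)\le z$. By (13) and (14), on $\mathcal R\cap\mathcal A\cap\mathcal B$,
$$\bar z^2\delta+z'\sqrt{V+\bar z^2\delta^2}\le(z'+C\eta)\hat s,$$
with $C$ independent of $z'$. Take $z'=z-C'\eta$ for a sufficiently large constant $C'$. By (13), the right side is then at most $S$. Lemma A.3, applied to all observations together, gives
$$\mathbb P(\mathcal R)\le\bar\Phi(\bar z)+\bar z-z'+\mathbb P(\mathcal A^c)+\mathbb P(\mathcal B^c)\le\alpha+C\eta .$$
Taking the infimum over $\varepsilon$ proves the bound. Under $H_0$ we have $\{\varphi_w=1\}\subseteq\mathcal R$, which gives the statement on size. ∎

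### A.3 Proof of Proposition 3.4

If the historical treatment group is present, obtain $P_H^1$ from $P_C^1$ by adding $\rho_1$ to the outcome.

*Part 1.* Condition (2) holds for some $K$, so Theorem 3.3 gives $\limsup\alpha_n\le\alpha$. For the reverse inequality, obtain $P_H^0$ by subtracting $\rho_0$ from the outcome, as in Kimura and Tamano (2026). Then $\mathbb E\hat\theta=b$, and the rejection probability tends to $\alpha$ by the central limit theorem.

*Part 2.* Here $0\le z<1$. Let $\Gamma_k$ be a sum of $k$ independent unit exponentials. The Edgeworth expansion (Feller, 1971, Section XVI.4, Theorem 1) gives
$$\mathbb P(\Gamma_k\le k-z\sqrt k)=\alpha+\frac{(1-z^2)\Phi'(z)}{3\sqrt k}+o(k^{-1/2}).$$
We can therefore fix $k$ and $0<\gamma<k-z\sqrt k$ such that $\mathbb P(\Gamma_k\le\gamma)>\alpha$.

Let $P_H^0$ be the law of $(X,\,Y-\rho_0n_{H,0}B/\gamma)$, where $(X,Y)\sim P_C^0$ and $B$ is independent Bernoulli$(\gamma/n_{H,0})$. This law has finite outcome variance, and the displayed coupling shows that it lies in $\mathcal U_0(\rho_0)$.

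The number $N$ of sampled indicators equal to one converges in law to Poisson$(\gamma)$, and
$$\hat\theta-b=\frac{w_0\rho_0}\gamma(N-\gamma)+o_p(1),\qquad\hat s=\frac{w_0\rho_0}\gamma\sqrt N+o_p(1).$$
If $N\ge k$, then $N-z\sqrt N\ge k-z\sqrt k>\gamma$. Thus
$$\liminf\alpha_n\ge\mathbb P\{\operatorname{Poisson}(\gamma)\ge k\}=\mathbb P(\Gamma_k\le\gamma)>\alpha .$$
∎

### A.4 Proof of Proposition 3.6

Put $\gamma=w_0\rho_0/\theta_1$ and $P_H^1=P_C^1$. Let $P_H^0$ be the law of $(X,\,Y+n_{H,0}\theta_1B/w_0)$, where $(X,Y)\sim P_C^0$ and $B$ is independent Bernoulli$(\gamma/n_{H,0})$. This coupling has cost $\rho_0$.

Let $N$ count the sampled indicators equal to one, and let $\hat\theta^\circ$ be the estimator computed before the outcomes are shifted. These variables are independent, and $\hat\theta=\hat\theta^\circ-N\theta_1$. The test does not reject when $N\ge1$ and $\hat\theta^\circ\le\theta_1$. We have $\mathbb P(N\ge1)\ge1-e^{-\gamma}$, and $\mathbb P(\hat\theta^\circ\le\theta_1)\to1/2$ by the Lindeberg theorem and Assumption 3.2. The bound follows. ∎

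### A.5 Proof of Theorem 3.8

Since $F_{C,a}+F_{H,a}=Y-f_X$, under any law with finite outcome variance,
$$\operatorname{Var}(F_{C,a})+\operatorname{Var}(F_{H,a})\ge\tfrac12\operatorname{Var}(Y-f_X)\ge\tfrac12\mathbb E\operatorname{Var}(Y\mid X).\tag{15}$$
Hence $s_{\min}=\inf_{\mathcal F}s(f)>0$ and $0<\kappa^*<\infty$.

*Part 1.* Because $0\in\mathcal F_n$, the selected triple satisfies $b(\hat f)<\theta_1/2$. Consider any sequence of admissible laws and any deterministic sequence $f\in\mathcal F_n$ with $b(f)<\theta_1/2$. We show that
$$\frac{\hat\theta(f)-\mathbb E\hat\theta(f)}{\hat s(f)}\longrightarrow_dN(0,1),\qquad\frac{n\hat s^2(f)}{\sum_g\operatorname{Var}_{P_C^a}(F_g)/q_g}\longrightarrow_p1.\tag{16}$$

Applying (1) to $f_a$ and $f_a^2$ gives
$$\big|\operatorname{Var}_{P_H^a}(f_a)-\operatorname{Var}_{P_C^a}(f_a)\big|\le4\|f_a\|_\infty\,\rho_a\operatorname{Lip}(f_a)\le\frac{2h\log n}{\sqrt n}.$$
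By (15), the denominator of the second ratio in (16) is bounded away from zero. It is therefore asymptotically equivalent to $n\operatorname{Var}\hat\theta(f)$.

In absolute value, the centered historical summands are at most $2\log n$, and the centered current summands are at most $|Y-\mu_C^a|+4\log n$. Assumption 3.2 thus gives the Lindeberg condition.

Each sample variance differs from its population value by $o_p(1)$. Indeed, the empirical mean of $(Y-\mu_C^a)^2$ obeys the weak law for uniformly integrable arrays. After $Y$ is centered, every other empirical moment involved has variance $O(\log^4n/n)$. This proves (16).

The sequences were arbitrary, so (16) holds uniformly over the laws and over such $f$. The pilot is independent of the remaining data, so (16) applies to $\hat f$ conditionally on the pilot. Under $H_0$, (3) gives $\mathbb E\hat\theta(f)-b(f)\le0$ for every $f$. Part 1 follows.

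*Part 3.* Fix $t>\kappa^*$. On $\mathcal H=\prod_{g=(j,a)}L^2(P^a)$, define the seminorm $|\psi|$ by $|\psi|^2=\sum_g\operatorname{Var}_{P^a}(\psi_g)/q_g$. Define $A:\mathcal F\to\mathcal H$ and $\psi^\circ\in\mathcal H$ by
$$(Af)_{C,a}=f_X+f_a,\qquad(Af)_{H,a}=-f_a,\qquad\psi^\circ_{C,a}=y,\qquad\psi^\circ_{H,a}=0 .$$
Then $s(f)=|\psi^\circ-Af|$. The functional
$$\mathsf N(\psi)=\inf_{f\in\mathcal F}\Big\{t\,|\psi-Af|+2\sum_ar_a\operatorname{Lip}(f_a)\Big\}$$
is a seminorm. By the definition of $\kappa^*$, it satisfies $\mathsf N(\psi^\circ)\ge h+(t-\kappa^*)s_{\min}>h$.

By the Hahn–Banach theorem, there is a linear functional $\ell$ with $|\ell|\le\mathsf N$ and $\ell(\psi^\circ)=\mathsf N(\psi^\circ)$. Since $\mathsf N(\psi)\le t|\psi|$, it has the form $\ell(\psi)=\sum_gc_a\mathbb E_{P^a}[v_g\psi_g]$, where the $v_g$ have mean zero and
$$\sum_gq_g\mathbb E_{P^a}v_g^2\le t^2.\tag{17}$$
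Also $|\ell(Af)|\le2\sum_ar_a\operatorname{Lip}(f_a)$. Vary one component of $f$ at a time. Since bounded Lipschitz functions determine finite signed measures, we obtain
$$\mathbb E_{P^0}[v_{C,0}\mid X]=\mathbb E_{P^1}[v_{C,1}\mid X],\qquad\|v_{C,a}-v_{H,a}\|_*\le2r_a.\tag{18}$$
Here $\|v\|_*$ is the supremum of $\mathbb E_{P^a}[vf]$ over bounded 1-Lipschitz $f$, and the second condition concerns arms with a historical group.

We next make the $v_g$ bounded. Split $v_{C,a}$ into the common conditional mean and a residual. Truncate and recenter the conditional mean, truncate and conditionally recenter the residual, and truncate and recenter $v_{H,a}$. These operations preserve the first condition in (18), and the results converge to the $v_g$ in $L^2$ as the truncation level grows.

On mean-zero functions, $\|\cdot\|_*$ is bounded by a constant times the $L^2$ norm, because $P^a$ has a finite second moment. We may therefore take a sufficiently accurate approximation and multiply it by a factor close to $h/\mathsf N(\psi^\circ)<1$. This gives bounded mean-zero functions, again denoted $v_g$, that satisfy (17), (18) and
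$$\sum_ac_a\mathbb E_{P^a}[Yv_{C,a}]=h .$$

Let $(u_0,u_1)$ define the given local sequence, and put $e_a=v_{C,a}-v_{H,a}$. Consider two configurations whose densities with respect to $P^a$ are one plus $n^{-1/2}$ times the following scores.

| | Current arm $a$ | Historical arm $a$ |
|---|---|---|
| Alternative | $u_a$ | $u_a-e_a/2$ |
| Null | $u_a-v_{C,a}$ | $u_a-v_{C,a}+e_a/2$ |

By (1) and (18), both satisfy $W_1(P_H^a,P_C^a)=\|e_a\|_*/(2\sqrt n)\le\rho_a$. The current laws in the second row form a local sequence with $\theta_C=0$.

In group $g$ the two scores differ by $v_g$. As the scores are bounded, a Taylor expansion shows that the log-likelihood ratio converges under the null configuration to $N(-t_0^2/2,t_0^2)$, where $t_0^2=\sum_gq_g\mathbb E_{P^a}v_g^2\le t^2$. By the Neyman–Pearson lemma and Le Cam's third lemma, the power of $\varphi_n$ at the alternative configuration has upper limit at most $\Phi(t-z)$. Letting $t\downarrow\kappa^*$ proves part 3.

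*Part 2.* Every bounded Lipschitz function $\phi$ is a bounded pointwise limit of functions of the form (4) whose Lipschitz constants have upper limit at most $\operatorname{Lip}(\phi)$. To see this, use the first $k$ points of the dense set, take $|y_i-\phi(\zeta_i)|\le1/k$ and a fixed $M\ge\|\phi\|_\infty$, and let $L\downarrow\operatorname{Lip}(\phi)$. Dominated convergence then gives $\max_{\mathcal F_n}\kappa(f)\to\kappa^*$.

Along a local sequence, variances under $P_C^a$ and $P^a$ agree up to a factor $1+O(n^{-1/2})$. The pilot sample variance of $Y$ is consistent. Each other empirical moment in $\tilde\sigma_g^2(f)$ has variance $O(\log^4n/\sqrt n)$, and $|\mathcal F_n|\le\log n$. Chebyshev's inequality, a union bound and $s_{\min}>0$ give
$$\max_{f\in\mathcal F_n}\Big|\frac{\sqrt n\,\{\tilde s(f)+1/n\}}{s(f)}-1\Big|\longrightarrow_p0 .$$
Hence $\kappa(\hat f)\to_p\kappa^*$. The law of $\hat f$ does not depend on $P_H$.

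By (3), the test rejects whenever
$$\frac{\hat\theta(\hat f)-\mathbb E[\hat\theta(\hat f)\mid\text{pilot}]}{\hat s(\hat f)}\ge z-\frac{\theta_1-2b(\hat f)}{\hat s(\hat f)} .$$
By (16), uniformly over $P_H\in\mathcal U(\rho)$, the left side converges in law to $N(0,1)$ and the right side converges in probability to $z-\kappa^*$. Thus $\liminf\operatorname{Pow}_{\rm rob}(\varphi^*)\ge\Phi(\kappa^*-z)$. Parts 1 and 3 give the matching upper bound. ∎

### A.6 Proof of Proposition 3.9

Lipschitz functions are square integrable under $P^a$, and truncation does not increase a Lipschitz constant. Hence $\kappa(f)\le\kappa^*$ also for unbounded Lipschitz triples.

*Part 1.* The choice $f_X=0$, $f_a=w_ay$ gives the first inequality.

For the second, take $f$ with $\kappa(f)>0$ and put $w_a=\mathbb E_{P^a}[(Y-m_a)f_a]/\varsigma_a^2$. If $Y'$ is a conditionally independent copy of $Y$ given $X$, then
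$$|w_a|\,\varsigma_a^2=\tfrac12\big|\mathbb E[(Y-Y')\{f_a(X,Y)-f_a(X,Y')\}]\big|\le\operatorname{Lip}(f_a)\,\varsigma_a^2 .$$
The Cauchy–Schwarz inequality against $Y-m_a$ gives $\operatorname{Var}(F_{C,a})\ge(1-w_a)^2\varsigma_a^2$ and $\operatorname{Var}(F_{H,a})\ge w_a^2\varsigma_a^2$. Projecting $w_a$ onto $[0,1]$ increases neither $|w_a|$ nor $|1-w_a|$. Hence $\kappa(f)\le\kappa_B(\varsigma)$.

If $m$ is a common 1-Lipschitz version of the $m_a$, take a maximizer $w$ of $\kappa_B(\varsigma)$. The triple $f_X=m$, $f_a=w_a(y-m)$ then attains the bound.

*Part 2.* If both $m_a$ are constant, then $\varsigma=\sigma$, and part 1 gives equality.

Conversely, suppose that $\kappa^*=\kappa_B(\sigma)$, and let $w\ne0$ be a maximizer. In any arm with $w_a>0$,
$$w_a/q_{H,a}<(1-w_a)/q_{C,a}.\tag{19}$$
Otherwise, since $r_a>0$, the criterion would have a negative derivative in $w_a$, and lowering $w_a$ would increase it. In particular, both weights are below one.

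Fix an arm with $w_a>0$ and a bounded Lipschitz function $\phi$ on $\mathcal X$. The triple $(0,w_0y,w_1y)$ attains $\kappa^*$. Because the metric is additive, $w_ay+\varepsilon\phi(x)$ is still $w_a$-Lipschitz for small $|\varepsilon|$. The derivative of $s^2$ along this perturbation must therefore vanish:
$$\big\{w_a/q_{H,a}-(1-w_a)/q_{C,a}\big\}\operatorname{Cov}_{P^a}\{Y,\phi(X)\}=0 .$$
By (19), $m_a$ is constant.

Perturbing $f_X$ instead gives $\sum_{a'}(1-w_{a'})\operatorname{Cov}_{P^{a'}}\{Y,\phi(X)\}/q_{C,a'}=0$ for every such $\phi$. Hence the other regression function is constant as well. ∎
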